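\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Minimax estimation of time-varying treatment effects on survival when hazards and treatment probabilities depend on partial treatment history}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse probability (IP) weights taken over the whole follow-up require a sample that is exponential in the number of treatment switches. If an end-of-study outcome responds only to recent treatments, the early factors of the weights can be dropped. For survival they cannot, because early treatment changes who is still alive. We study how much data survival requires. We assume (i) sequential exchangeability, (ii) that each subject's hazard and treatment probability respond only to the last $m$ treatments, (iii) baseline positivity and switching probabilities of order $\lambda$, with $\lambda m$ bounded, and (iv) that each subject's total hazard has tail probability at most $\Psi$. Unmeasured frailty is otherwise arbitrary, and hazards need not be small. With $K$ time points, let $N=\lambda K$ and $\alpha=\log n/\log N$. For large $N$, $n\le e^{\sqrt N}$ and every such known treatment mechanism, the minimax error for the always versus never treated survival difference lies between $c\Psi(C(1+\alpha))$ and $C\{\Psi(c\alpha)+e^{-c\alpha}\}$. Hence, if $\Psi$ is positive and tends to zero, uniformly consistent estimation as $N\to\infty$ is possible exactly when $n$ is superpolynomial in $N$. The upper bound is attained by new signed weights that do not use $\Psi$, and it persists when treatment probabilities are estimated at any polynomial rate. If only the hazard has short memory, an exponential sample can be necessary.
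\end{abstract}

\section{Introduction}
Patients with chronic diseases start and stop treatment many times, and the outcome of greatest concern is often death. The effect of sustained treatment is usually estimated by IP-weighting of marginal structural models (MSMs) \cite{Robins,Hernan}. The weights are products over all time points, so they deteriorate exponentially as follow-up lengthens. For an outcome measured at the end of the study, history-restricted MSMs \cite{HRMSM} and the partial stabilized weights of Seya, Taguri and Ishii \cite{Seya} avoid this by weighting only the last few treatments. The hemodialysis data of \cite{Seya} come from a survival study, and the first version of that article also described time-specific weights for a Cox MSM. It is natural to ask how much short memory helps when the outcome is survival. Two obstacles arise.

The first obstacle is selection by frailty. Suppose that each patient's hazard responds only to the current treatment. Early treatment still determines which patients remain at risk, so the population hazard depends on the entire treatment history \cite{Vaupel,Aalen,Knudsen}. Shortened weights are then biased even in a randomized trial (Section \ref{sec:review}).

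The second obstacle is that the known remedies for long horizons do not apply. Hu and Wager \cite{HuWager} obtained minimax rates for partial-history weighting when the hidden state mixes quickly. A state that includes death does not mix quickly. Expansions of the weight in centered probability ratios have been used in \cite{Tang,Farias,Cortez}. Their guarantees rest on a target policy close to the observed one, a small effect on transition probabilities, or an outcome of low polynomial degree. We assume none of these.

We show that the cost of survival is neither polynomial nor exponential in the number $N$ of treatment switches. Under the four assumptions listed in the abstract, it is governed by the tail of the frailty distribution at depth $\log n/\log N$. For a polynomial tail of index $s$, for large $N$ and $N\le n\le e^{\sqrt N}$, the minimax error is of exact order $(\log N/\log n)^s$. Thus error $\varepsilon$ requires $N^{\Theta(\varepsilon^{-1/s})}$ subjects as $N\to\infty$. This is far below the $e^{N}$ needed to expect even one always treated subject. The upper and lower bounds hold for each treatment mechanism separately, and they allow treatment-confounder feedback. To our knowledge, no subexponential guarantee was available in this model.

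The main step is Lemma \ref{lem:main}. It shows that survival along a path of regimes, from usual care to sustained treatment, is bounded by one on a fixed complex domain, whatever the hazards and the length of follow-up. The other tools have precedents. The path is a kind of incremental intervention \cite{Kennedy}. Continuing a truncated series through a logarithmic change of variable comes from Barvinok's interpolation method \cite{Barvinok}. The resulting damping resembles the smoothed Good--Toulmin estimator \cite{OSW}. Our main lower bound uses moment matching, as in \cite{WuYang}.

Section \ref{sec:setup} sets out the model, and Section \ref{sec:review} explains why existing weights fail in it. Section \ref{sec:prop} gives the new weights and the theorems. Section \ref{sec:discuss} lists what remains open. All proofs are in the appendices.

\section{The data structure and estimand}
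\label{sec:setup}
We observe $n$ independent subjects. At time $k=0,\ldots,K-1$, a subject who is alive has covariates $L(k)$, receives treatment $A(k)\in\{0,1\}$, and may die before time $k+1$. Write $T=k$ for such a death, $T=K$ for survival to the end, and $Y\coloneqq I(T=K)$. Bars denote histories, and $a_l$ is the vector of length $l$ with all entries $a$. Nothing is observed after death.

Let $U$ be an unobserved variable with values in an arbitrary measurable space. It collects frailty, exogenous time-varying processes and the noise in the covariates. We make four assumptions.

\medskip\noindent
\textbf{(A1)} \emph{Structural model with sequential exchangeability.}
\begin{equation}\label{eq:scm}
\begin{split}
L(k)&=f_k(U,\bar A(k-1)),\\
\P[A(k)=1\mid U,\bar L(k),\bar A(k-1),T\ge k]&=\pi_k(\bar L(k),\bar A(k-1)),\\
\P[T=k\mid U,\bar L(k),\bar A(k),T\ge k]&=h_k(U,\bar A(k))\in[0,1].
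\end{split}
\end{equation}
An intervention replaces the second line and keeps the other two.

\medskip\noindent
\textbf{(A2)} \emph{Partial treatment history.} For an integer $m\ge1$ and each value of $U$:
(a) $h_k$ depends on treatments only through $A(k-m),\ldots,A(k)$;
(b) $\pi_k$, after the first line of (\ref{eq:scm}) is substituted for the covariates, depends on treatments only through $A(k-m),\ldots,A(k-1)$.

\medskip\noindent
\textbf{(A3)} \emph{Positivity and persistence.} For some $\lambda\in(0,1/2]$ and $\kappa\ge1$ with $\lambda m\le\kappa$, we have $e^{-\kappa}\le\pi_0\le1-e^{-\kappa}$. For $k\ge1$ and every history, the probability that $A(k)\ne A(k-1)$ lies in $[\lambda,1-e^{-\kappa\lambda}]$.

\medskip\noindent
\textbf{(A4)} \emph{Frailty tail.} For a nonincreasing function $\Psi:[0,\infty)\to[0,1]$, the total hazard
\[
Z=Z(U)\coloneqq\sum_{k=0}^{K-1}\max_{\bar a(k)}h_k(U,\bar a(k))
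\]
satisfies $\P[Z>z]\le\Psi(z)$ for all $z\ge0$.

\medskip
Part (a) of (A2) applies the no-direct-path condition of \cite[Theorem 4]{Seya} to the hazard at each time. Part (b) holds if covariates respond to the last $m_1$ treatments, decisions use the last $m_2$ visits, and $m=m_1+m_2$. Decisions may also use the entire history of covariates that treatment does not affect. Assumption (A3) covers ordinary strict positivity, with $\lambda$ fixed. It also covers strongly persistent treatment, with $\lambda\to0$. In both cases
\[
N\coloneqq\lambda K
\]
is the order of the number of switches over a complete follow-up.

Hazards in (A4) may equal one. If they take only the values $0$ and $1$, then $Z$ counts the times at which some recent treatment history would be fatal. A gamma frailty multiplying a bounded cumulative hazard gives an exponential tail.

The estimand is the always versus never treated contrast
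\[
\theta^{(K)}\coloneqq\mu_1-\mu_0,\qquad
\mu_a\coloneqq\E[Y^{\bar a=a_K}]=\E\Big[\prod_{k=0}^{K-1}\{1-h_k(U,a_{k+1})\}\Big].
\]

\section{Review of IP-weighted estimation of survival}
\label{sec:review}
The usual weight for $\mu_1$ is $W\coloneqq\prod_k A(k)/\pi_k$, and $\E[WY]=\mu_1$. By (A3), a subject is treated throughout with probability at most $(1-\lambda)^{K-1}\le e^{1-N}$. With a subexponential sample, every $WY$ is zero with probability tending to one.

The alternative is to let the population hazard depend on the last $w$ treatments only. The following example shows that no choice of $w$ works. Let treatments be independent fair coins. Let $h_k=1-e^{-\Theta A(k)/K}$, with $\Theta$ uniform on $\{0,1\}$. The stabilized, restricted and partial weights of \cite{Seya} all equal one. The saturated model estimates the hazard at time $k$ from subjects treated at each of the last $\min(w,k+1)$ time points. Among those still alive, the odds of $\Theta=1$ are
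\[
e^{-\min(k,w-1)/K}\{(1+e^{-1/K})/2\}^{(k-w+1)_+}.
\]
Therefore, if $w/K\to\omega\in[0,1]$, the population value of the product-limit estimator tends to
\[
\exp\Big[-\int_0^1\frac{dx}{1+e^{\{x+\min(x,\omega)\}/2}}\Big].
\]
This equals $\mu_1$ for $\omega=1$ and is strictly smaller for $\omega<1$. But if $\omega>0$, the last risk set is nonempty with probability at most $n2^{-w}$. So when $\log n=o(K)$, the estimator either has the wrong target or is undefined.

\section{The proposed methodology}
\label{sec:prop}
We construct the weights in Section \ref{sec:weights} and bound the minimax risk in Section \ref{sec:minimax}. Section \ref{sec:long} shows that (A2)(b) cannot be dropped. Constants $c,C,N_0$ are positive and depend only on $\kappa$, unless stated otherwise.

\subsection{Damped IP-weights}
\label{sec:weights}
We describe the weights for $\mu_1$. Exchanging the labels $0$ and $1$ gives those for $\mu_0$.

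Divide the time points into $J\coloneqq\lceil K/\tau\rceil$ consecutive epochs of length $\tau\coloneqq m+\lceil1/\lambda\rceil$. They are numbered $0,\ldots,J-1$, and the last may be shorter. Let $X_j$ be the vector of the $m$ treatments preceding epoch $j$. Put $o\coloneqq1_m$ and $X_0\coloneqq o$. Define
\[
\rho_j\coloneqq\prod_{k\in\text{epoch }j}\frac{A(k)}{\pi_k},\qquad
\xi_j\coloneqq I(X_j=o)(\rho_j-1).
\]
Let $\sigma_i(\xi)$ be the elementary symmetric polynomial of degree $i$ in $\xi_0,\ldots,\xi_{J-1}$, with $\sigma_0=1$. Then
\[
W=\prod_j(1+\xi_j)=\sum_{i=0}^J\sigma_i(\xi).
\]
The term of degree $i$ has second moment at most $(CN)^i$ for $N\ge1$, so only low degrees can be estimated. To see what they determine, consider the polynomial
\begin{equation}\label{eq:V}
V_u(\zeta)\coloneqq\E\Big[Y\prod_{j=0}^{J-1}\{1+(1-\zeta)\xi_j\}\ \Big|\ U=u\Big],\qquad\zeta\in\mathbb{C}.
\end{equation}
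For $\zeta\in[0,1]$ this is a survival probability. Whenever $X_j=o$, the corresponding regime enforces treatment throughout epoch $j$ with probability $1-\zeta$. Otherwise it leaves treatment to usual care. The low degrees give the derivatives of $V_u$ at $\zeta=1$, and the target is $\mu_1=\E[V_U(0)]$. The next lemma, proved in Appendix \ref{app:lemma}, connects the two points.

\begin{lemma}\label{lem:main}
Assume (A1)--(A3), and let $q\coloneqq\frac12e^{-\kappa(\kappa+3)}$. There is $\varepsilon_0\in(0,q/16]$, depending only on $\kappa$, such that for every $u$:
\begin{itemize}
\item[(i)] $|V_u(\zeta)|\le\exp\{8Z(u)/q^2\}$ if $\zeta$ is within distance $q/4$ of $[0,1]$;
\item[(ii)] $|V_u(\zeta)|\le1$ if $0\le\Re\zeta\le1+\varepsilon_0$ and $(\Im\zeta)^2\le\varepsilon_0\Re\zeta$.
\end{itemize}
\end{lemma}

Statement (i) makes extrapolation accurate for subjects with small $Z$. Statement (ii) does not involve $Z$, so it prevents very frail subjects from inflating the bias.

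Set $t\coloneqq2/\varepsilon_0$ and $b\coloneqq1-e^{-t}$. Let $S_i$ be a sum of $i$ independent variables with the logarithmic distribution, which has mass $b^l/(lt)$ at $l=1,2,\ldots$. For an integer $r\ge1$, let $\omega_r(l)\coloneqq\min\{1,(2-l/r)_+\}$. The \emph{damped weight} is
\[
W^{(r)}\coloneqq\sum_{i=0}^{2r-1}\eta_i\,\sigma_i(\xi),\qquad\eta_i\coloneqq\E[\omega_r(S_i)]\in[0,1].
\]
Let $\hat\mu_1^{(r)}$ be the sample mean of $W^{(r)}Y$, truncated to $[0,1]$, and put $\hat\theta^{(r)}\coloneqq\hat\mu_1^{(r)}-\hat\mu_0^{(r)}$. The weights may be negative, and they are needed only for survivors. Given the $\eta_i$ and $\xi_j$, they cost $O(Jr)$ operations per subject.

\subsection{The minimax risk}
\label{sec:minimax}
Write $\alpha\coloneqq\log n/\log N$. Appendix \ref{app:upper} proves the following upper bound.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4) and $N\ge N_0$.
\begin{itemize}
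\item[(i)] If the $\pi_k$ are known and $r=\max\{1,\lfloor\alpha/16\rfloor\}$, then
\begin{equation}\label{eq:upper}
\E|\hat\theta^{(r)}-\theta^{(K)}|\le C\{\Psi(c\alpha)+e^{-c\alpha}\}.
\end{equation}
\item[(ii)] Let $\hat\pi_k$ be estimates that obey the bounds in (A3). Suppose that, for some $\beta\in(0,1]$ and each subject, $\E[Y\sum_k|\hat\pi_k-\pi_k|]\le Nn^{-\beta}$. If the weights use $\hat\pi_k$ and $r=\max\{1,\lfloor\beta\alpha/16\rfloor\}$, then (\ref{eq:upper}) holds with constants depending on $\kappa$ and $\beta$.
\end{itemize}
\end{theorem}

For the converse, we fix everything except the hazards. A \emph{treatment mechanism} $\mathcal M$ consists of a law for a latent variable $U_0$, covariate functions $f_k(U_0,\cdot)$, and probabilities $\pi_k$, satisfying (A2)(b) and (A3). Let $\mathcal P(\mathcal M,\Psi)$ contain all models with this mechanism in which $U=(U_0,U_1)$ for some $U_1$, and (A1), (A2)(a) and (A4) hold. Define
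\[
R_n(\mathcal M,\Psi)\coloneqq\inf_{\hat\theta}\sup_{\mathcal P(\mathcal M,\Psi)}\E|\hat\theta-\theta^{(K)}|,
\]
where estimators may use $\mathcal M$ and $\Psi$. Appendix \ref{app:lower} proves the lower bound.

\begin{theorem}\label{thm:lower}
For every treatment mechanism with $N\ge N_0$, every $\Psi$, and $1\le n\le e^{\sqrt N}$,
\[
R_n(\mathcal M,\Psi)\ge\tfrac1{12}\Psi(C(1+\alpha)).
\]
\end{theorem}

The proof uses hazards that depend only on the current treatment, and it applies to sequentially randomized trials. The difficulty therefore comes from selection and is present without any confounding. Substituting into the two theorems gives the following.

\begin{corollary}\label{cor}
Fix $\kappa$ and $\Psi$.
\begin{itemize}
\item[(i)] Suppose that $\Psi(z)>0$ for all $z$ and $\Psi(z)\to0$. Along any sequence of mechanisms with $N\to\infty$,
\[
R_n(\mathcal M,\Psi)\to0\iff\log n/\log N\to\infty.
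\]
\item[(ii)] If $\Psi(z)=\min\{1,(\Lambda/z)^s\}$ with $\Lambda,s>0$, then $c\alpha^{-s}\le R_n(\mathcal M,\Psi)\le C\alpha^{-s}$.
\item[(iii)] If $\Psi(z)=e^{-z/\Lambda}$ with $\Lambda>0$, then $ce^{-C\alpha}\le R_n(\mathcal M,\Psi)\le Ce^{-c\alpha}$.
\end{itemize}
In (ii) and (iii) we require $N\ge N_0$ and $N\le n\le e^{\sqrt N}$, and the constants also depend on $\Psi$.
\end{corollary}

For necessity in (i), note that along a subsequence with bounded $\alpha$ the condition $n\le e^{\sqrt N}$ eventually holds. For small fixed $\varepsilon$ and $N\to\infty$, error $\varepsilon$ thus requires $N^{\Theta(\varepsilon^{-1/s})}$ subjects in case (ii), and $N^{\Theta(\log(1/\varepsilon))}$ in case (iii). Roughly, each further factor of $N$ in the sample size reaches a constant distance further into the frailty distribution.

\subsection{Covariates with long memory}
\label{sec:long}
For an end-of-study outcome, short memory of the outcome alone justifies shortened weights. For survival, short memory of the hazard alone is not enough. The construction is in Appendix \ref{app:long}.

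\begin{theorem}\label{thm:long}
For every $K\ge8$ there are two models satisfying (A1) with the following properties. Each hazard depends only on $U$ and the current treatment, and $Z\le3$. The covariate is binary, and $\pi_k\in\{1/4,3/4\}$ is the same known function of the current covariate in both models. If $n\le e^{K/32}/2$, every estimator has $\E|\hat\theta-\theta^{(K)}|\ge1/180$ in one of the two models.
\end{theorem}

These models satisfy (A2)(a), and they satisfy (A3) with $m=1$, $\lambda=1/4$ and $\kappa=6$. Only (A2)(b) fails, because the covariate remembers old treatments.

\subsection{Remarks}
The estimator does not use $\Psi$, so one procedure attains the bounds of Corollary \ref{cor} for all tails. It also requires no selection of $m$. If (A2) holds for some $m\le\kappa/\lambda$, it holds for $m=\lfloor\kappa/\lambda\rfloor$. Given $\lambda$ and $\kappa$, memory as long as a typical treatment spell therefore leaves the bounds unchanged. Finally, Theorem \ref{thm:upper}(ii) needs no sample splitting.

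\section{Concluding remarks}
\label{sec:discuss}
Under (A1)--(A4), short memory does reduce the cost of estimating survival under sustained treatment. The reduction comes from damping the high-degree terms of the full weight, and shortening the window does not achieve it. For a positive vanishing tail bound, consistency is possible exactly at superpolynomial sample sizes.

Several limitations remain. Our constants are very poor, and we report no simulations. The theorems describe rates and do not supply a tuning rule for moderate $N$. For tails lighter than exponential, our two bounds do not match. We have not treated censoring or memory that fades only gradually. Sharper constants and augmentation by outcome regressions would be the next steps toward practical use.

\appendix
\numberwithin{equation}{section}

\section{Preparation of proofs}
\subsection{Complete treatment paths}
Given $U$, generate all $K$ covariates and treatments from the first two lines of (\ref{eq:scm}), ignoring death. Then mark each time $k$ independently with probability $h_k$, and let $T$ be the first mark, or $K$ if there is none. Stopping at $T$ gives the observed data. We regard the weights as functions of the complete path, which is observed when $Y=1$.

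Fix $U=u$, and put $X_J\coloneqq o$ by convention. By (A2), the treatments and marks from epoch $j$ onward depend on the past only through $X_j$. We claim that
\begin{equation}\label{eq:doeblin}
\P[X_{j+1}=o\mid X_j]\ge q,\qquad
\P[A(k)=1\text{ throughout epoch }j\mid X_j=o]\ge q.
\end{equation}
Indeed, $\lambda\tau\le\kappa+2$. A treated subject therefore stays treated to the end of the epoch with probability at least $e^{-\kappa(\kappa+2)}$. In epoch $0$, the baseline decision costs one more factor $e^{-\kappa}$. An untreated subject starts treatment within $\lceil1/\lambda\rceil$ steps with probability at least $1-e^{-1}$, and at least $m$ steps of a full epoch then remain. This proves (\ref{eq:doeblin}).

It follows that $|\xi_j|\le1/q$. Given the path before epoch $j$, $\xi_j$ has mean zero and second moment at most $1/q$. Also $J\le N+1$.

\subsection{Decomposition into tours}
A \emph{tour} from $j$ starts at $X_j=o$ and ends at the first $i>j$ with $X_i=o$. Let $p_{ji}$ be the probability that it ends at $i$. Let $\tilde p_{ji}\le p_{ji}$ be the probability that it ends at $i$ and contains no mark. Put
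\[
\gamma_j\coloneqq1-\sum_i\tilde p_{ji},\qquad\Gamma\coloneqq\sum_{j=0}^{J-1}\gamma_j.
\]
Let $\delta_j$ be the probability of a mark in epoch $j$ when $X_j=o$ and treatment is given throughout the epoch. By (\ref{eq:doeblin}),
\begin{equation}\label{eq:tours}
\sum_{i>j+l}p_{ji}\le(1-q)^l,\qquad\delta_j\le\gamma_j/q,\qquad\Gamma\le Z(u)/q.
\end{equation}
For the last inequality, let $Z_j$ be the part of $Z(u)$ that belongs to epoch $j$. A tour from $j$ is still in progress during epoch $j+l$ with probability at most $(1-q)^l$. Hence $\gamma_j\le\sum_l(1-q)^lZ_{j+l}$, and we sum over $j$.

In (\ref{eq:V}), a tour from $j$ carries the single factor $\zeta+(1-\zeta)\rho_j$. By the Markov property, $V_u(\zeta)$ is the sum over all sequences $0=j_0<j_1<\cdots<j_l=J$ of $\prod_{s=1}^lg_{j_{s-1}j_s}$, where
\begin{equation}\label{eq:g}
g_{ji}\coloneqq(1-\zeta)(1-\delta_j)I(i=j+1)+\zeta\tilde p_{ji}.
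\end{equation}
The row sums are $\sum_ig_{ji}=1-\ell_j$, with $\ell_j\coloneqq(1-\zeta)\delta_j+\zeta\gamma_j$.

\subsection{Two-point bound}
We use Le Cam's inequality in the following form. Suppose that two models have estimands differing by $\Delta$, and that the laws of one subject's data are at total variation distance at most $\epsilon$. Then every estimator has mean absolute error at least $\Delta(1-n\epsilon)/2$ in one of them.

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:main}}
\label{app:lemma}
\begin{proof}
Fix $u$ and write $V=V_u$.

\emph{Step 1: growth near $[0,1]$.} Let $|\zeta-x|\le q/4$ for some $x\in[0,1]$. Let $P_j(\zeta)$ be the transition matrix from $X_j$ to $X_{j+1}$, with row $o$ replaced by $\zeta$ times itself plus $1-\zeta$ times the point mass at $o$. Its rows sum to one.

The matrix $P_j(x)$ is stochastic, and its column $o$ has entries at least $q$. Each row of $P_j(\zeta)-P_j(x)$ has $\ell^1$ norm at most $q/2$. So, for a complex row vector $y$ with sum one,
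\[
\|yP_j(\zeta)\|_1\le q+(1-q/2)\|y\|_1.
\]
By induction, the $(o,o)$ entry $G_{jk}$ of $P_j(\zeta)\cdots P_{k-1}(\zeta)$ satisfies $|G_{jk}|\le2$. Here $G_{jj}=G_{jJ}=1$. Decomposing into tours, $G_{jk}$ is the total weight of sequences from $j$ to $k$ under
\[
\bar g_{ji}\coloneqq(1-\zeta)I(i=j+1)+\zeta p_{ji}.
\]

Let $v_j$ be the total $g$-weight of sequences from $j$ to $J$, so that $v_J=1$ and $v_0=V(\zeta)$. Then $v_j=\sum_i\bar g_{ji}v_i-d_j$, where $d_j\coloneqq\sum_i(\bar g_{ji}-g_{ji})v_i$. Iteration gives
\[
v_j=1-\sum_{k=j}^{J-1}G_{jk}d_k.
\]
By (\ref{eq:tours}),
\[
|d_k|\le(2\delta_k+2\gamma_k)\max_{i>k}|v_i|\le(4\gamma_k/q)\max_{i>k}|v_i|.
\]
Backward induction now yields $|v_j|\le\prod_{k\ge j}(1+8\gamma_k/q)$. Thus
\begin{equation}\label{eq:growth}
|V(\zeta)|\le e^{8\Gamma/q}.
\end{equation}
Together with (\ref{eq:tours}), this proves (i).

\emph{Step 2: decay on $[0,1]$.} Let $\E_x$ denote expectation under the regime with $\zeta=x\in[0,1]$. Put $H\coloneqq\sum_{j<J}\gamma_jI(X_j=o)$. The quantity $\E_x[Ye^{xH}]$ is the sum over tour sequences with the nonnegative weights $g_{ji}e^{x\gamma_j}$. Their row sums are at most $(1-x\gamma_j)e^{x\gamma_j}\le1$, so $\E_x[Ye^{xH}]\le1$.

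Under this regime, $X_j=o$ has conditional probability at least $q$ given the earlier states. Hence
\[
\E_x[e^{-xH}]\le\prod_j\{1-q(1-e^{-x\gamma_j})\}\le e^{-qx\Gamma/2}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:decay}
0\le V(x)=\E_x[Y]\le e^{-qx\Gamma/4}.
\end{equation}

\emph{Step 3: a region tangent to the imaginary axis.} Let $D\coloneqq2/q$. We show that $|V(\zeta)|\le1$ if
\begin{equation}\label{eq:tangent}
(D+1)|\zeta|^2\le\Re\zeta,\qquad|\zeta|\le1/(1+3D).
\end{equation}
Let $\phi_k$ be the total $g$-weight of sequences from $0$ to $k$, with $\phi_0=1$. Put $a_0\coloneqq1$ and $a_k\coloneqq\sum_{j<k}\phi_j\sum_{i\ge k}g_{ji}$ for $k\ge1$. Then $a_J=V(\zeta)$. By (\ref{eq:g}),
\[
a_k-\phi_k=\zeta\sum_{j<k}\phi_j\sum_{i>k}\tilde p_{ji},\qquad
a_{k+1}=a_k(1-\ell_k)+\ell_k(a_k-\phi_k).
\]
Suppose inductively that $|a_k|\le1$ and that $|\phi_j|\le2$ for $j<k$. By (\ref{eq:tours}), $|a_k-\phi_k|\le D|\zeta|$, so $|\phi_k|\le2$.

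Drop the index $k$ from $\ell_k,\delta_k,\gamma_k$. We have
\[
1-\ell=(1-\delta)(1-\zeta\gamma)+\zeta\delta(1-\gamma),\qquad|\ell|\le2\delta+|\zeta|\gamma.
\]
By (\ref{eq:tangent}), $|1-\zeta\gamma|\le1-\gamma(\Re\zeta-|\zeta|^2/2)\le1-D\gamma|\zeta|^2$. Therefore
\begin{align*}
|a_{k+1}|&\le(1-\delta)(1-D\gamma|\zeta|^2)+\delta|\zeta|+D|\zeta|(2\delta+|\zeta|\gamma)\\
&\le1-\delta\{1-(1+3D)|\zeta|\}\le1.
\end{align*}
This completes the induction.

\emph{Step 4: the rest of the interval.} Let $x_0\coloneqq q/16$, $\varrho\coloneqq x_0/2$ and $x\in[x_0,1]$. Consider $s\mapsto V(x-\varrho s^2)$ on the closed upper half of the unit disc. Its modulus is at most $e^{8\Gamma/q}$ everywhere by (\ref{eq:growth}). On the real diameter it is at most $e^{-q\varrho\Gamma/4}$ by (\ref{eq:decay}).

The harmonic measure of the semicircle, seen from an interior point $s$, is
\[
\chi(s)=\frac2\pi\arg\frac{1+s}{1-s}\le\frac4\pi\arctan|s|\le2|s|.
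\]
The maximum principle for the subharmonic function $\log|V(x-\varrho s^2)|$ gives
\[
\log|V(x-\varrho s^2)|\le\Gamma\Big[\frac8q\chi(s)-\frac{q\varrho}4\{1-\chi(s)\}\Big].
\]
The bracket is negative for $|s|\le s_0$, where $s_0\in(0,1)$ depends only on $q$. Every complex number is the square of a point in the closed upper half-plane. Hence $|V|\le1$ within distance $\varrho s_0^2$ of $[x_0,1]$.

Finally, choose $\varepsilon_0\in(0,x_0]$ with $\varepsilon_0+\sqrt{2\varepsilon_0}\le\varrho s_0^2$, and let $\zeta$ be as in (ii). If $\Re\zeta\ge x_0$, Step 4 applies. Otherwise $|\zeta|^2\le2x_0\Re\zeta\le2x_0^2$. Since $x_0=1/(8D)$ and $D\ge2$, condition (\ref{eq:tangent}) holds, and Step 3 applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
\begin{proof}
By symmetry it suffices to treat $\mu_1$. Take $\beta=1$ for statement (i). If $\beta\alpha<16$, the bound holds after enlarging $C$, because the estimator is bounded. So assume $\beta\alpha/32\le r\le\beta\alpha/16$. Choose $N_0\ge e$ so that $J/q\le N^2$. Truncation to $[0,1]$ cannot increase the error, so we ignore it.

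\emph{Bias.} Let $\psi(w)\coloneqq-t^{-1}\log(1-bw)$. This is the generating function of the logarithmic distribution, and $\psi(1)=1$. Put $F_u(w)\coloneqq V_u(1-\psi(w))$. Note that
\[
1-\psi(w)=t^{-1}\log y,\qquad y\coloneqq e^t(1-bw).
\]
If $|w|\le1$, then $\Re y\ge1$ and $|y|\le2e^t$. Hence $\log|y|\ge-\log\cos(\arg y)\ge(\arg y)^2/2$. So $\zeta=1-\psi(w)$ satisfies
\[
0\le\Re\zeta\le1+(\log2)/t,\qquad(\Im\zeta)^2\le(2/t)\Re\zeta.
\]
As $t=2/\varepsilon_0$, Lemma \ref{lem:main}(ii) gives $|F_u|\le1$ on the closed unit disc.

If $|w|\le R\coloneqq1+e^{-t}/2$, then $\Re y\ge1/2$ and $|y|\le2e^t$. So $\zeta$ is within $2/t\le q/4$ of $[0,1]$. Lemma \ref{lem:main}(i) gives $|F_u|\le e^{8Z(u)/q^2}$ on this larger disc.

Since $F_u(w)=\sum_i\E[Y\sigma_i(\xi)\mid U=u]\,\psi(w)^i$, its Taylor coefficients are
\[
F_{u,l}=\sum_i\E[Y\sigma_i(\xi)\mid U=u]\,\P[S_i=l].
\]
We have $S_i\ge i$, so $\E[\omega_r(S_i)]=0$ for $i\ge2r$. Therefore
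\begin{equation}\label{eq:mean}
\E[W^{(r)}Y\mid U=u]=\sum_l\omega_r(l)F_{u,l}.
\end{equation}

We bound the distance from (\ref{eq:mean}) to $F_u(1)=V_u(0)$ in two ways. First, $\omega_r(l)=2(1-l/2r)_+-(1-l/r)_+$. Each of the two resulting sums is a Fej\'er mean, that is, an average of $F_u$ over the unit circle against a probability density. The distance is thus at most $4$. Second, $\omega_r(l)=1$ for $l\le r$. By Cauchy's estimate, the distance is at most
\[
\sum_{l>r}|F_{u,l}|\le e^{8Z(u)/q^2}R^{-r}/(R-1).
\]
Use the first bound when $Z(u)>rq^2(\log R)/16$ and the second otherwise. By (A4),
\[
|\E[W^{(r)}Y]-\mu_1|\le4\Psi(cr)+Ce^{-cr}.
\]

\emph{Variance.} Let $\sigma_i^{(j)}$ be the symmetric polynomial in the first $j$ variables, so that $\sigma_i^{(j+1)}=\sigma_i^{(j)}+\xi_j\sigma_{i-1}^{(j)}$. The two terms are orthogonal because $\xi_j$ is conditionally centered. Induction and Pascal's rule give $\E[\sigma_i(\xi)^2]\le\binom Jiq^{-i}$. Since $0\le\eta_i\le1$,
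\[
\E[(W^{(r)}Y)^2]^{1/2}\le(J/q)^r\sum_i(i!)^{-1/2}\le4N^{2r}\le4n^{1/8}.
\]
The sample mean therefore has standard deviation at most $4n^{-3/8}\le4e^{-3\alpha/8}$. This proves (i).

\emph{Estimated weights.} When $X_j=o$ and epoch $j$ is fully treated, both $\prod\pi_k$ and $\prod\hat\pi_k$ over the epoch are at least $q$. In all other cases $\hat\xi_j=\xi_j$. Hence
\[
|\hat\xi_j|\le1/q,\qquad\sum_j|\hat\xi_j-\xi_j|\le q^{-2}\sum_k|\hat\pi_k-\pi_k|.
\]
Replacing one factor at a time shows that
\[
|\sigma_i(\hat\xi)-\sigma_i(\xi)|\le\binom{J-1}{i-1}q^{-(i-1)}\sum_j|\hat\xi_j-\xi_j|.
\]
The expected absolute change in the sample mean is thus at most $CN^{4r+1}n^{-\beta}$. As $4r+1\le5\beta\alpha/16$, this is at most $Cn^{-\beta/2}\le Ce^{-\beta\alpha/2}$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
\begin{proof}
On the complete path, define the untreated fraction and its conditional mean:
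\[
Q\coloneqq K^{-1}\sum_{k=0}^{K-2}\{1-A(k)\},\qquad Q_0\coloneqq\E[Q\mid U_0].
\]

\emph{Step 1: the untreated fraction.} Let $y_k\coloneqq\P[A(k)=0\mid U_0]$. By (A3), $y_0\ge e^{-\kappa}$ and
\[
y_{k+1}\ge y_ke^{-\kappa\lambda}+(1-y_k)\lambda.
\]
The right side is affine in $y_k$. It is at least $e^{-\kappa}$ at $y_k=1$. It is also at least $e^{-\kappa}$ at $y_k=e^{-\kappa}$, since $e^{-\kappa\lambda}\ge1-\kappa\lambda$ and $(1+\kappa)e^{-\kappa}\le1$. So $y_k\ge e^{-\kappa}$ for all $k$, and $Q_0\ge e^{-\kappa}/2$.

Next, given $U_0$, reveal the path one epoch at a time. By (\ref{eq:doeblin}), two chains started from different states couple with probability at least $q$ in each full epoch. Each increment of the Doob martingale of $Q$ therefore lies in an interval of length at most $(\tau/K)(1+1/q)$. For $N\ge\kappa+2$ we have $J\tau^2/K^2\le2(\kappa+2)/N$. The Azuma--Hoeffding inequality gives $\P[|Q-Q_0|>x]\le2e^{-cNx^2}$. Hence, for integers $d\ge1$,
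\begin{equation}\label{eq:moments}
\E|Q-Q_0|^d\le2(Cd/N)^{d/2}.
\end{equation}

\emph{Step 2: a signed frailty distribution.} Let $d\coloneqq\lceil4\alpha\rceil+4$ and $\vartheta\coloneqq C_1d$, where $C_1\ge2$ is chosen below. Let $\mathcal L_0,\ldots,\mathcal L_{d-1}$ be the Lagrange basis polynomials for the nodes $0,\ldots,d-1$. Then
\[
\sum_i|\mathcal L_i(\vartheta)|\le\frac{(2\vartheta)^{d-1}}{(d-1)!}\le(2eC_1)^d.
\]
Given $U_0$, let $\nu$ be the signed measure with mass $1$ at $\vartheta$ and mass $-\mathcal L_i(\vartheta)e^{-(\vartheta-i)Q_0}$ at each node $i$. The nodes carry absolute mass at most $\{2eC_1e^{-(C_1-1)Q_0}\}^d$. This is at most $1/2$ if $C_1$ is large enough, depending only on $\kappa$. So $\nu$ has total mass at least $1/2$, and its total variation satisfies $1\le\|\nu\|\le3/2$.

Put $\Phi(x)\coloneqq\int e^{-zx}\,\nu(dz)$. Then $e^{\vartheta Q_0}\Phi(x)$ is the error at $z=\vartheta$ of Lagrange interpolation of $z\mapsto e^{-z(x-Q_0)}$ at the nodes. For $x\ge0$ and $z\in[0,\vartheta]$, the $d$th derivative of this function is bounded in absolute value by $|x-Q_0|^de^{\vartheta Q_0}$. The remainder formula gives
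\begin{equation}\label{eq:Phi}
|\Phi(x)|\le\frac{(\vartheta|x-Q_0|)^d}{d!}\le(eC_1|x-Q_0|)^d\quad(x\ge0),\qquad\Phi(0)\ge\frac12.
\end{equation}

\emph{Step 3: two models.} Let $\varepsilon\coloneqq\Psi(\vartheta+1)$ and $U_1=(\Theta,B)$. Given $U_0$, with probability $1-\varepsilon$ set $\Theta=B=0$. Otherwise draw $\Theta$ from $|\nu|/\|\nu\|$, and let $B\in\{-1,1\}$ be the sign of $\nu$ at $\Theta$. In models $+$ and $-$, set
\[
h_k=1-e^{-\Theta\{1-A(k)\}/K}\quad(k\le K-2),\qquad h_{K-1}=A(K-1)I(B=\pm1).
\]
Then $Z\le\vartheta+1$ and $\P[Z>0]\le\varepsilon$. So (A4) holds, and both models belong to $\mathcal P(\mathcal M,\Psi)$.

The pair $(U_0,\text{complete path})$ has the same law in both models. Given this pair, the laws of $T$ agree on $\{0,\ldots,K-2\}$. The probabilities of $T=K-1$ differ by $A(K-1)\varepsilon\Phi(Q)/\|\nu\|$. By (\ref{eq:moments}) and (\ref{eq:Phi}), the laws of the observed data are at total variation distance at most
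\[
\E|\Phi(Q)|\le2(C_2d/N)^{d/2},
\]
where $C_2$ depends only on $\kappa$. Since $\alpha\le\sqrt N/\log N$, we have $C_2d/N\le N^{-1/2}$ for $N\ge N_0$. The distance is then at most $2N^{-d/4}\le2/(nN)\le1/(2n)$.

Under $\bar a=0_K$ the two models have the same survival. Under $\bar a=1_K$ we have $Q=0$, so survival differs by $\varepsilon\E[\Phi(0)/\|\nu\|]\ge\varepsilon/3$. The two-point bound gives $R_n\ge\varepsilon/12$. Finally, $\vartheta+1\le C(1+\alpha)$ and $\Psi$ is nonincreasing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:long}}
\label{app:long}
\begin{proof}
Let $M\coloneqq\lfloor K/8\rfloor$ and $s_k\coloneqq2A(k)-1$. The variable $U$ consists of independent uniform signs $B$, $B_k$ for $M\le k\le K-2$, and $B'_k$ for $0\le k\le K-1$. Put $B_k\coloneqq1$ for $k<M$. In models $+$ and $-$, set
\[
1-h_k=\frac{1+BB_ks_k/K}{1+1/K}\quad(k\le K-2),\qquad h_{K-1}=A(K-1)I(B=\pm1).
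\]
Then $h_k\le2/K$ for $k\le K-2$, so $Z\le3$.

Define a counter with $D_0=0$. Call a time $k\le K-2$ \emph{active} if $k<M$ or $D_k\ne0$. Set $D_{k+1}=D_k+B_ks_k$ at active times, and $D_{k+1}=0$ otherwise. At active times $k\ge M$, set $L(k)=-B_k\operatorname{sign}(D_k)$. At all other times, set $L(k)=B'_k$. Treatment satisfies $s_k=L(k)$ with probability $3/4$, given the past.

The complete path of covariates and treatments is independent of $B$. It determines $B_ks_k$ at active times. The $B_k$ at inactive times remain independent uniform signs given the path and $B$. Let $n_+$ and $n_-$ count the active times with $B_ks_k=1$ and $B_ks_k=-1$. Then $n_+-n_-=D_{K-1}$, and
\[
\P[T\ge K-1\mid B,\text{path}]=(1+1/K)^{-(K-1)}(1+B/K)^{n_+}(1-B/K)^{n_-}.
\]
If $D_{K-1}=0$, this does not depend on $B$, and the two models give the same conditional law of $T$. Their total variation distance is therefore at most $\P[D_{K-1}\ne0]$.

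At active times $k\ge M$ we have $|D_{k+1}|=|D_k|-s_kL(k)$, and $|D_M|\le M$. So $D_{K-1}\ne0$ implies
\[
\sum_{k=M}^{K-2}s_kL(k)<M\le K/8.
\]
The sum has between $3K/4$ and $K$ independent terms, each a sign with mean $1/2$. By Hoeffding's inequality, this event has probability at most $e^{-K/32}$.

Under $\bar a=0_K$ the two models again agree. Under $\bar a=1_K$, averaging over the $B_k$ shows that their survival probabilities differ by
\[
\frac{(1+1/K)^M-(1-1/K)^M}{2(1+1/K)^{K-1}}\ge\frac M{eK}\ge\frac1{16e}.
\]
For $n\le e^{K/32}/2$, the two-point bound gives an error of at least $1/(64e)>1/180$.
\end{proof}

\end{document}
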